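# A Penalty Proof of the Necessary Optimality Conditions for Integrated Learning and Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integrated learning and optimization (ILO) leads to a stochastic bilevel program with one lower-level problem for each context. Tao and Xu obtained M-stationarity conditions for this program from sensitivity analysis of the second-stage value function and a rule for subdifferentiating under the expectation. We give a direct proof that uses neither. It minimizes one penalty function, takes ordinary gradients and passes to the limit. The argument yields measurable multipliers for any prescribed optimal decision rule and needs no inf-compactness. After one equation is changed, it also covers nonconvex lower-level problems. An example shows that the integrable Lipschitz condition on the value function cannot be omitted.

**Keywords.** Integrated learning and optimization, stochastic bilevel program, M-stationarity, penalty method, measurable multipliers

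## 1 Introduction

This paper concerns the multiplier rule of Tao and Xu [17] for the ILO problem

$$
\min_{\theta\in\Theta,\ z(\cdot)}\ \mathbb E[L(z(X),X,Y,\theta)]\quad\text{s.t.}\quad z(x)\in\arg\min_{z\in\mathcal Z}\mathfrak C(z,\theta,x)\ \text{ for a.e. }x\in\mathcal X. \tag{1.1}
$$

Here $X$ is an observed context with values in $\mathcal X\subset\mathbb R^{d_x}$, and $Y$ is the uncertain data. The parameter $\theta\in\Theta\subset\mathbb R^{d_\theta}$ specifies a predicted law $f_\theta(x)$ of $Y$. The predicted cost of a decision $z\in\mathcal Z\subset\mathbb R^{d_z}$ is $\mathfrak C(z,\theta,x)=\mathbb E_{f_\theta(x)}[c(z,Y)]$. Put

$$
\ell(z,\theta,x):=\mathbb E[L(z,x,Y,\theta)\mid X=x],\qquad F(z,\theta,x):=\nabla_z\mathfrak C(z,\theta,x).
$$

When the lower level is convex, (1.1) takes the two-stage form

$$
\min_{\theta\in\Theta}V(\theta):=\mathbb E[v(\theta,X)],\qquad v(\theta,x):=\inf_z\{\ell(z,\theta,x):0\in F(z,\theta,x)+\mathcal N_{\mathcal Z}(z)\}. \tag{1.2}
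$$

The main theorem of [17], Theorem 3.5, says that local solutions of (1.2) are M-stationary. Theorem 3.6(iv) there adds measurability of the multipliers, and Theorem 4.4 treats nonconvex lower levels.

The only proof we know of is the one in [17], which follows Xu and Ye [18]. It has four parts. First, the sensitivity theory of Lucet and Ye [9] bounds the limiting subdifferential $\partial_\theta v$ in terms of multipliers. Second, $\partial_\theta v$ is shown to be measurable and to satisfy $\partial V\subset\mathbb E[\partial_\theta v]$. This rule rests on subdifferential calculus and Lyapunov's convexity theorem; see [12, Lemma 6.18] and [13, 18]. Third, a nonsmooth optimality condition is applied to $V$. Fourth, semicontinuity of the multiplier sets in $x$ and Filippov's theorem provide measurable multipliers.

Our proof never differentiates $v$ or $V$, in any sense. Its ingredients have the following origins. Deriving multipliers from a quadratic penalty is the method of McShane [11]. Kanzow and Schwartz [8] used that method to obtain M-stationarity for deterministic complementarity constraints, and Harder [6] gave another elementary proof in that setting. Giving each scenario its own copy of the first-stage variable is standard in stochastic programming [15]. Correa, Hantoute and Pérez-Aros [4] use such a decoupling, with a variational principle in $L^p$, to subdifferentiate integral functionals. The use of a Lipschitz constant as an exact penalty weight is as in Clarke [3, Proposition 2.4.3].

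What we add is the following.

(a) We combine these devices in a single penalty function whose gradient in $\theta$ has an integrable bound by construction. This proves Theorems 3.5 and 3.6(iv) of [17] together, under fewer hypotheses (Theorem 3.1).

(b) The same argument proves the nonconvex result (Theorem 4.1).

(c) We clarify the integrable Lipschitz condition that appears among the hypotheses in [17]. The theorem is false without it (Example 3.1), although it can be dropped for finitely supported distributions (Proposition 5.1).

Section 2 states the three textbook facts behind the proof and proves the one lemma we need. Sections 3 and 4 treat the convex and nonconvex cases, and Section 5 gives two applications.

### 1.1 Notation

Norms are Euclidean, and $\nabla_zF$, $\nabla_\theta F$ denote Jacobians. The set $\mathcal X$ carries the law of $X$, and $\mathbb E[g]$ means $\mathbb E[g(X)]$. An *atom* is a point of $\mathcal X$ with positive probability.

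A pair $(\bar\theta,\bar z(\cdot))$ is a *local optimal solution* of (1.2) if $\bar\theta$ locally minimizes $V$ over $\Theta$, the value $V(\bar\theta)$ is finite, and $\bar z(\cdot)$ is a measurable selection of second-stage minimizers at $\bar\theta$.

## 2 Normal Cones and Measurable Selections

### 2.1 Variational analysis

Let $C$ be a closed set and $c\in C$. A vector $\zeta$ is a regular normal at $c$ if $\langle\zeta,c'-c\rangle\le o(\|c'-c\|)$ for $c'\in C$. The limiting normal cone $\mathcal N_C(c)$ consists of all limits of regular normals at points of $C$ tending to $c$. It is empty for $c\notin C$. The next fact is immediate from the definition; see [16, Proposition 6.6 and Theorem 6.12].

**(F1)** The mapping $\mathcal N_C$ is cone-valued and has closed graph. If $c$ is a local minimizer over $C$ of a differentiable function $g$, then $-\nabla g(c)\in\mathcal N_C(c)$.

In particular, $G:=\operatorname{gph}\mathcal N_{\mathcal Z}$ is closed when $\mathcal Z$ is closed. The coderivative of $\mathcal N_{\mathcal Z}$ is defined by

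$$
\zeta\in D^*\mathcal N_{\mathcal Z}(z,w)(\eta)\iff(\zeta,-\eta)\in\mathcal N_G(z,w). \tag{2.1}
$$

### 2.2 Measurability and cluster points

We use the measurable minimum theorem [16, Theorem 14.37] and Lyapunov's theorem [10] in the following forms.

**(F2)** Let $K\subset\mathbb R^n$ be closed, and let $g:K\times\mathcal X\to\mathbb R$ be continuous in its first argument and measurable in its second. If $\min_Kg(\cdot,x)$ is attained for every $x$, then the minimum value is measurable in $x$ and there is a measurable minimizer.

**(F3)** If $g:\mathcal X\to\mathbb R^d$ is integrable and vanishes at the atoms, then $\{\mathbb E[1_Ag]:A\text{ measurable}\}$ is convex.

The lemma below is Fatou's lemma in several dimensions [1, 2], with additional coordinates that need not be integrable. We prove it to keep the paper self-contained. The method, separation and induction on the dimension, is classical (cf. [2]). The measurable subsequences are constructed as in [7].

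**Lemma 2.1.** *Let $\xi_k=(p_k,\eta_k):\mathcal X\to\mathbb R^d\times\mathbb R^m$ be measurable, with $\{\xi_k(x)\}$ bounded for each $x$. Suppose that $\|p_k\|\le\kappa$ for an integrable $\kappa$ and that $\mathbb E[p_k]\to a$. Then there is a measurable $\xi=(p,\eta)$ such that $\xi(x)$ is a cluster point of $\{\xi_k(x)\}$ for every $x$, and $\mathbb E[p]=a$.*

**Proof.** Let $S$ be the set of measurable maps whose value at every $x$ is a cluster point of $\{\xi_k(x)\}$. We first show that, for each linear functional $\lambda$,

$$
\text{some }\xi\in S\text{ satisfies }\lambda(\xi)=\limsup_k\lambda(\xi_k). \tag{2.2}
$$

Set $k_0=0$. Let $k_j(x)$ be the first index $k>k_{j-1}(x)$ at which $\lambda(\xi_k(x))$ is within $1/j$ of the upper limit. The maps $x\mapsto\xi_{k_j(x)}(x)$ are measurable. Repeating this extraction for each coordinate functional in turn gives a pointwise convergent sequence, and its limit satisfies (2.2).

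We now use induction on $d$. The case $d=0$ follows from (2.2). Let $d\ge1$. After passing to a diagonal subsequence, we may assume that $\xi_k$ converges at each of the countably many atoms. Any $\xi,\xi'\in S$ then agree at the atoms, and $1_A\xi+1_{A^c}\xi'\in S$ for measurable $A$. Applying (F3) to $p-p'$ shows that $I:=\{\mathbb E[p]:(p,\eta)\in S\}$ is convex.

Suppose $a\notin I$. Then some unit vector $e$ satisfies $\langle e,b\rangle\le\langle e,a\rangle$ for all $b\in I$. Rotate $\mathbb R^d$ so that $e$ is the last coordinate vector, and put $s_k=\langle e,p_k\rangle$ and $s=\limsup_ks_k$. By (2.2), $\mathbb E[s]\le a_d=\lim_k\mathbb E[s_k]$. Dominated convergence gives $\mathbb E[(s_k-s)^+]\to0$. Hence

$$
\mathbb E|s_k-s|=2\,\mathbb E[(s_k-s)^+]+\mathbb E[s-s_k]\to0 .
$$

Thus $\mathbb E[s]=a_d$, and $s_k\to s$ a.e. along a subsequence. Apply the induction hypothesis to that subsequence, counting $s_k$ as a coordinate of $\eta_k$. We obtain $(p,\eta)\in S$ such that the first $d-1$ coordinates of $p$ have means $a_1,\dots,a_{d-1}$. The last coordinate of $p$ equals $s$ a.e. So $a\in I$, a contradiction. ∎

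## 3 First-order Necessary Optimality Condition: Convex Case

Fix a local optimal solution $(\bar\theta,\bar z(\cdot))$ of (1.2). In the assumptions below, $U\subset\mathbb R^{d_\theta}$ is some closed ball of positive radius centered at $\bar\theta$.

**Assumption 1.** $\Theta$ is closed, and $\mathcal Z$ is closed and convex. The functions $\ell$ and $F$ are measurable in $x$ and continuously differentiable in $(z,\theta)$ around $\mathcal Z\times U$.

**Assumption 2 (no nonzero abnormal multiplier).** For each $x$, with $F$ and $\nabla_zF$ evaluated at $(\bar z(x),\bar\theta,x)$,

$$
0\in\nabla_zF^\top\eta+D^*\mathcal N_{\mathcal Z}(\bar z(x),-F)(\eta)\ \Longrightarrow\ \eta=0 .
$$

**Assumption 3.** There is an integrable $\kappa:\mathcal X\to[0,\infty)$ such that $v(\cdot,x)$ is Lipschitz on $U$ with constant $\kappa(x)$, for each $x$.

If these conditions, or the optimality of $\bar z(x)$, hold only almost everywhere, we delete a null set from $\mathcal X$. This changes no expectation.

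Theorem 3.5 of [17] assumes the conditions of Proposition 3.4 of that paper. Our Assumptions 1 and 2 are contained in its Assumptions 1–3, with the implicit conventions made explicit: $\Theta$ is closed, the data are measurable, and differentiation in $\theta$ takes place on a full neighborhood of $\bar\theta$. Our Assumption 3 is the condition in its Proposition 3.4(iv); see Section 3.1.

**Theorem 3.1.** *Under Assumptions 1–3 there is a measurable $\eta:\mathcal X\to\mathbb R^{d_z}$ such that*

$$
\begin{cases}
0\in\mathbb E\big[\nabla_\theta\ell+\nabla_\theta F^\top\eta\big]+\mathcal N_\Theta(\bar\theta),\\
0\in\nabla_z\ell+\nabla_zF^\top\eta(x)+D^*\mathcal N_{\mathcal Z}(\bar z(x),-F)(\eta(x)),&x\in\mathcal X,\\
0\in F+\mathcal N_{\mathcal Z}(\bar z(x)),&x\in\mathcal X,
\end{cases} \tag{3.1}
$$

*where the data are evaluated at $(\bar z(x),\bar\theta,x)$. The integrand in the first line has norm at most $\kappa(x)$.*

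**Proof.** The third line of (3.1) is feasibility. For the other two, shrink $U$ so that $\bar\theta$ minimizes $V$ on $\Theta\cap U$.

*Step 1: the penalized problem.* Let $y=(z,w,u)$ range over $G\times U$, where $u$ is a copy of $\theta$. Put $\bar w(x)=-F(\bar z(x),\bar\theta,x)$ and $\bar y(x)=(\bar z(x),\bar w(x),\bar\theta)$. For $k=1,2,\dots$ define

$$
\begin{aligned}
g_k(y,\theta,x):={}&\max\{\ell(z,u,x)-v(\bar\theta,x),\,-1\}+\tfrac k2\|F(z,u,x)+w\|^2\\
&+\kappa(x)\sqrt{\|\theta-u\|^2+k^{-2}}+\|y-\bar y(x)\|^2,
\end{aligned} \tag{3.2}
$$

and let $\varphi_k(\theta,x):=\min_{y\in G\times U}g_k(y,\theta,x)$. The minimum is attained because $g_k$ is continuous in $y$ and $g_k\ge\|y-\bar y(x)\|^2-1$. The function $\varphi_k$ is measurable in $x$ by (F2). It is $\kappa(x)$-Lipschitz in $\theta$ because $g_k$ is. Testing with $y=\bar y(x)$ gives

$$
-1\le\varphi_k(\theta,x)\le\kappa(x)\big(\|\theta-\bar\theta\|+1/k\big). \tag{3.3}
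$$

So $\mathbb E[\varphi_k(\theta,X)]+\|\theta-\bar\theta\|^2$ is finite and continuous, and it has a minimizer $\theta_k$ on the compact set $\Theta\cap U$. By (F2), choose a measurable minimizer $y_k(x)=(z_k(x),w_k(x),u_k(x))$ of $g_k(\cdot,\theta_k,x)$. From now on, $k$ runs through a subsequence along which $\theta_k\to\theta^*$.

*Step 2: $\theta^*=\bar\theta$, and $y_k(x)\to\bar y(x)$ for every $x$.* Fix $x$. By (3.3), the second and fourth terms of $g_k(y_k(x),\theta_k,x)$ are bounded in $k$. Hence $\{y_k(x)\}$ is bounded, and each of its cluster points $(z,w,u)$ satisfies $-F(z,u,x)=w\in\mathcal N_{\mathcal Z}(z)$. Such a $z$ is feasible for the second stage at $u$, so Assumption 3 gives

$$
\ell(z,u,x)+\kappa(x)\|\theta^*-u\|\ \ge\ v(u,x)+\kappa(x)\|\theta^*-u\|\ \ge\ v(\theta^*,x).
$$

Since this holds at every cluster point, (3.2) yields

$$
\liminf_k\big[\varphi_k(\theta_k,x)-\|y_k(x)-\bar y(x)\|^2\big]\ge v(\theta^*,x)-v(\bar\theta,x). \tag{3.4}
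$$

By the scalar Fatou lemma, the choice of $\theta_k$ and (3.3),

$$
\begin{aligned}
V(\theta^*)-V(\bar\theta)+\|\theta^*-\bar\theta\|^2
&\le\liminf_k\big(\mathbb E[\varphi_k(\theta_k,X)]+\|\theta_k-\bar\theta\|^2\big)\\
&\le\liminf_k\mathbb E[\varphi_k(\bar\theta,X)]\le0 .
\end{aligned}
$$

As $V(\theta^*)\ge V(\bar\theta)$, we get $\theta^*=\bar\theta$. Then (3.3) gives $\limsup_k\varphi_k(\theta_k,x)\le0$, and (3.4) forces $y_k(x)\to\bar y(x)$.

*Step 3: differentiation.* Define the measurable maps

$$
\eta_k:=k\big(F(z_k,u_k,\cdot)+w_k\big),\qquad p_k:=\kappa\,\frac{\theta_k-u_k}{\sqrt{\|\theta_k-u_k\|^2+k^{-2}}},
$$

and note that $\|p_k\|\le\kappa$. The function $\theta\mapsto\mathbb E[g_k(y_k(X),\theta,X)]$ majorizes $\mathbb E[\varphi_k(\theta,X)]$ and agrees with it at $\theta_k$. By dominated convergence it is differentiable, with gradient $\mathbb E[p_k]$ at $\theta_k$. For large $k$ we have $\theta_k\in\operatorname{int}U$, so the choice of $\theta_k$ and (F1) give

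$$
-\mathbb E[p_k]-2(\theta_k-\bar\theta)\in\mathcal N_\Theta(\theta_k). \tag{3.5}
$$

Now fix $x$. By Step 2, for all large $k$ (depending on $x$) we have $u_k\in\operatorname{int}U$, and the truncation at $-1$ in (3.2) is inactive near $y_k$. Minimality of $y_k$ in $u$, and then in $(z,w)$, gives

$$
p_k=\nabla_\theta\ell+\nabla_\theta F^\top\eta_k+2(u_k-\bar\theta), \tag{3.6}
$$

$$
-\big(\nabla_z\ell+\nabla_zF^\top\eta_k+2(z_k-\bar z),\ \ \eta_k+2(w_k-\bar w)\big)\in\mathcal N_G(z_k,w_k), \tag{3.7}
$$

with derivatives evaluated at $(z_k(x),u_k(x),x)$.

*Step 4: the limit.* For each $x$, the sequence $\{\eta_k(x)\}$ is bounded. Otherwise, divide (3.7) by $\|\eta_k(x)\|$ and pass to a subsequence along which this norm tends to infinity and $\eta_k(x)/\|\eta_k(x)\|\to\hat\eta$. By (F1), $-(\nabla_zF^\top\hat\eta,\hat\eta)\in\mathcal N_G(\bar z(x),\bar w(x))$. Since $\|\hat\eta\|=1$, this contradicts Assumption 2.

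Pass to a further subsequence along which the bounded sequence $\mathbb E[p_k]$ converges, say to $a$. By (3.5) and (F1), $-a\in\mathcal N_\Theta(\bar\theta)$. Lemma 2.1 gives a measurable pointwise cluster point $(p,\eta)$ of $(p_k,\eta_k)$ with $\mathbb E[p]=a$.

For each $x$, take limits in (3.6) and (3.7) along a subsequence on which $(p_k(x),\eta_k(x))\to(p(x),\eta(x))$. From (3.6) we get $p=\nabla_\theta\ell+\nabla_\theta F^\top\eta$. This proves the first line of (3.1), and also the bound, since $\|p\|\le\kappa$. From (3.7) and (2.1) we get the second line. ∎

The proof does not use convexity of $\mathfrak C$, which serves only to identify (1.1) with (1.2). It also does not use the inf-compactness Assumptions 4 and 5 of [17], or the integrable bound on $\nabla_\theta F$ imposed there. The last term of (3.2) ties the multipliers to the prescribed rule $\bar z(\cdot)$, whereas the estimate of $\partial_\theta v$ in [17] involves a union over all second-stage solutions. Parts (i)–(iii) of [17, Theorem 3.6] are regularity statements that lead up to its part (iv). We neither use nor claim them.

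### 3.1 The role of the hypotheses

The proof of [17, Theorem 3.5] asserts that the integrable Lipschitz condition follows from the remaining hypotheses. The next example shows that it must be kept as a hypothesis. It must also be read in the customary way, on a neighborhood that does not depend on $x$.

**Example 3.1.** Let $\Theta=\mathcal Z=\mathbb R$, and let $X$ be standard Cauchy. Let $f_\theta(x)$ be normal with mean $\theta$ and variance $1$. Take $c(z,Y)=\frac12(z-Y)^2$ and $L=z+2(1-\cos xz)$. Then $F=z-\theta$, so Assumptions 1–5 of [17] hold and $|\nabla_\theta F|=1$. We have

$$
v(\theta,x)=\theta+2(1-\cos x\theta),\qquad V(\theta)=\theta+2(1-e^{-|\theta|}).
$$

Thus $\bar\theta=0$, $\bar z\equiv0$ is a local optimal solution. The pointwise Lipschitz modulus of $v(\cdot,x)$ at $0$ equals $1$ for every $x$. The second line of (3.1) forces $\eta\equiv-1$, and the first line then reads $0=1$.

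Likewise, if Assumption 2 holds only almost everywhere, then the second line of (3.1) can be asserted only almost everywhere.

**Example 3.2.** Let $X$ be uniform on $[-1,1]$, and take $\mathcal Z=\mathbb R$, $\ell=z$ and $\mathfrak C=z^4/4+x^2z^2/2$. Then $\bar z\equiv0$, $v\equiv0$, and Assumption 2 fails only at $x=0$. The multiplier equation $1+x^2\eta(x)=0$ has no solution at that point.

## 4 First-order Necessary Optimality Condition: Nonconvex Case

Without convexity, the constraint in (1.2) admits stationary points that do not solve the lower-level problem. Following Ye and Zhu [20], Tao and Xu penalize the optimality gap. Let $\mathfrak C^*(\theta,x):=\min_{z\in\mathcal Z}\mathfrak C(z,\theta,x)$. For measurable $\mu:\mathcal X\to[0,\infty)$, put

$$
\ell_\mu(z,\theta,x):=\ell(z,\theta,x)+\mu(x)\big(\mathfrak C(z,\theta,x)-\mathfrak C^*(\theta,x)\big).
$$

Let $v_\mu$ be the value function in (1.2) with $\ell_\mu$ in place of $\ell$. Fix a local optimal solution $(\bar\theta,\bar z(\cdot))$ of (1.1). We state partial calmness in the two-stage form in which it is used in [17, problem (4.6)].

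**Assumption 4 (stochastic partial calmness).** For some measurable $\mu\ge0$, the pair $(\bar\theta,\bar z(\cdot))$ is a local optimal solution of (1.2) with $\ell_\mu$ in place of $\ell$.

**Assumption 5.** $\mathfrak C$ is measurable in $x$ and continuously differentiable in $(z,\theta)$ around $\mathcal Z\times U$. Some compact set $\mathcal Z_0\subset\mathcal Z$ contains a lower-level minimizer for every $(\theta,x)\in U\times\mathcal X$.

Under Assumption 5, $\mathfrak C^*=\min_{\mathcal Z_0}\mathfrak C$ is measurable in $x$ and Lipschitz in $\theta$ on $U$. The conclusion involves its Clarke subdifferential $\partial^c$. We need three basic properties of a locally Lipschitz function $h$ [3, Propositions 2.1.5 and 2.3.1–2.3.3]:

- $\partial^ch$ has closed graph;
- $\partial^c(th)=t\,\partial^ch$ for $t\in\mathbb R$;
- if $g$ is continuously differentiable and $u$ locally minimizes $g+h$, then $-\nabla g(u)\in\partial^ch(u)$.

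**Theorem 4.1.** *Suppose that Assumptions 1, 2, 4 and 5 hold, and that Assumption 3 holds for $v_\mu$. Then there are measurable maps $\eta$ and $q$, with $q(x)\in\mu(x)\,\partial^c_\theta\mathfrak C^*(\bar\theta,x)$, such that*

$$
\begin{cases}
0\in\mathbb E\big[\nabla_\theta\ell+\mu\nabla_\theta\mathfrak C-q+\nabla_\theta F^\top\eta\big]+\mathcal N_\Theta(\bar\theta),\\
0\in\nabla_z\ell+\mu(x)F+\nabla_zF^\top\eta(x)+D^*\mathcal N_{\mathcal Z}(\bar z(x),-F)(\eta(x)),&x\in\mathcal X,\\
0\in F+\mathcal N_{\mathcal Z}(\bar z(x)),&x\in\mathcal X.
\end{cases} \tag{4.1}
$$

*The data are evaluated at $(\bar z(x),\bar\theta,x)$, and the integrand has norm at most $\kappa(x)$.*

**Proof.** Run the proof of Theorem 3.1 with $\ell_\mu$ and $v_\mu$. Steps 1 and 2 and inclusion (3.5) use only continuity and measurability of the objective, so they are unchanged. Write $\ell_\mu=\tilde\ell-\mu\mathfrak C^*$, where $\tilde\ell:=\ell+\mu\mathfrak C$ is continuously differentiable in $(z,\theta)$. Since $\mathfrak C^*$ does not depend on $z$, (3.7) holds with $\nabla_z\tilde\ell=\nabla_z\ell+\mu F$. Minimality in $u$ replaces (3.6) by

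$$
\nabla_\theta\tilde\ell+\nabla_\theta F^\top\eta_k+2(u_k-\bar\theta)-p_k\in\mu(x)\,\partial^c_\theta\mathfrak C^*(u_k,x). \tag{4.2}
$$

Step 4 gives a measurable cluster point $(p,\eta)$ that satisfies $\|p\|\le\kappa$, $-\mathbb E[p]\in\mathcal N_\Theta(\bar\theta)$ and the second line of (4.1). The map $q:=\nabla_\theta\tilde\ell+\nabla_\theta F^\top\eta-p$ is measurable, and taking limits in (4.2) shows that $q(x)\in\mu(x)\,\partial^c_\theta\mathfrak C^*(\bar\theta,x)$. With this $q$, the integrand in (4.1) is $p$. ∎

Hypothesis (b) of [17, Theorem 4.4] also bounds the generalized $\theta$-gradients of $\ell_\mu$ by an integrable function. Under that hypothesis $\nabla_\theta\ell+\mu\nabla_\theta\mathfrak C-q$ is integrable, and hence so is $\nabla_\theta F^\top\eta$. The expectation in (4.1) then splits into the two expectations displayed there.

## 5 Applications

### 5.1 Sample average problems

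For an empirical distribution, (1.2) is a finite-dimensional program. The argument then recovers the deterministic multiplier rule (cf. [19]) with no Lipschitz condition and no measure theory.

**Proposition 5.1.** *If $\mathcal X$ consists of finitely many atoms, then Assumptions 1 and 2 imply (3.1) for some $\eta$.*

**Proof.** Replace the third term of (3.2) by $k\|\theta-u\|^2$. Then $\varphi_k$ is still continuous in $\theta$, so $\theta_k$ and $y_k$ exist. Comparison with $(\bar\theta,\bar y)$ gives

$$
\mathbb E[g_k(y_k(X),\theta_k,X)]+\|\theta_k-\bar\theta\|^2\le0 .
$$

Every term of this finite sum is bounded below, and therefore bounded. Along a subsequence, $\theta_k\to\theta^*$ and $y_k\to y^*=(z^*,w^*,\theta^*)$, where each $z^*(x)$ is feasible at $\theta^*$. In the limit,

$$
V(\theta^*)-V(\bar\theta)+\|\theta^*-\bar\theta\|^2+\mathbb E\|y^*-\bar y\|^2\le0,
$$

so $\theta^*=\bar\theta$ and $y^*=\bar y$. Relations (3.5)–(3.7) hold with $p_k=2k(\theta_k-u_k)$. The $\eta_k$ are bounded as in Step 4, and the $p_k$ are then bounded by (3.6). Passing to a convergent subsequence gives (3.1). ∎

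### 5.2 Portfolio selection with a linear predictor

The portfolio model of [17, Section 5.2.1], based on [5], is treated there for a finite sample. Theorem 3.1 applies whenever the context $X$ and the return vector $Y$ are square integrable.

Let $\mathcal Z=\{z\ge0:\mathbf 1^\top z\le1\}$, and let $\Theta=\mathbb R^{d_x\times d_z}$ carry the Frobenius norm. Let $Q$ be symmetric with least eigenvalue $\gamma>0$, and put $r(x)=\mathbb E[Y\mid X=x]$. Up to an integrable term in $\ell$ that does not depend on $(z,\theta)$, the model is

$$
F=Qz-\theta^\top x,\qquad\ell=\tfrac12z^\top Qz-r(x)^\top z .
$$

By strong convexity, the lower-level solution is unique and is Lipschitz in $\theta$ with constant $\|x\|/\gamma$. Assumption 3 therefore holds with the integrable function $\kappa(x)=(\|Q\|+\|r(x)\|)\|x\|/\gamma$.

Since $\mathcal N_{\mathcal Z}$ is maximal monotone, every $\zeta\in D^*\mathcal N_{\mathcal Z}(z,w)(\eta)$ satisfies $\langle\zeta,\eta\rangle\ge0$ [14, Theorem 2.1]. So $Q\eta+\zeta=0$ forces $\eta=0$, which is Assumption 2. Every local optimal solution thus has a measurable multiplier $\eta$ with

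$$
\mathbb E[X\eta(X)^\top]=0,\qquad r(x)-Q\big(\bar z(x)+\eta(x)\big)\in D^*\mathcal N_{\mathcal Z}\big(\bar z(x),\bar\theta^\top x-Q\bar z(x)\big)(\eta(x))\ \text{ a.e.}
$$
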